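\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Vec}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\minW}{{\cal W}^{\rm m}}
\newcommand{\QED}{\hfill QED\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Recognition of Roughly Weighted Simple Games \\
and the Complexity of Their Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with monotone simple games given by their minimal winning coalitions.
Peled and Simeone (1985) showed that the weightedness of such a game can be tested in polynomial time.
We prove the same for rough weightedness, where coalitions whose weight equals the quota may win or lose arbitrarily.
Our algorithm returns either an integer rough voting representation or, in compressed form, a potent certificate of non-weightedness.
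For a game with $n$ players, the certificate is at most $5n(n+1)$ times as long as a shortest one.

We also show that rough weightedness is the last tractable level of the hierarchy of Gvozdeva, Hemaspaandra and Slinko (2013), unless ${\rm P}={\rm NP}$.
For a fixed rational number $a$, deciding whether the critical threshold value is at most $a$ takes polynomial time if $a\leq 1$ and is coNP-complete if $a>1$.

Finally, we consider minimum integer weights.
For weighted games, the rounding method of Kawana and Matsui (2021) approximates them within a factor linear in $n$.
We prove that the minimum integer quota of a roughly weighted game can be approximated within a polynomial factor in polynomial time if and only if the same is true of the shortest vector problem for lattices.
The proof shows that the cone over any nonempty rational polytope is, together with its integer points, isomorphic to the cone of rough voting representations of a simple game.
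\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players and let ${\cal W}\subseteq 2^N$.
The members of ${\cal W}$ are the {\em winning coalitions}, and the members of ${\cal L}=2^N\setminus{\cal W}$ are the {\em losing coalitions}.
In this paper, $G=(N,{\cal W})$ is called a {\em simple game} only when $\emptyset\in{\cal L}$, $N\in{\cal W}$, and every superset of a winning coalition is winning.
We write $\minW$ for the family of minimal winning coalitions and put $m=|\minW|$.
In every algorithmic statement the game is given by the list $\minW$, and ``polynomial time'' means polynomial in $n$ and $m$.

For $\Vec{w}\in\Real^N$, let $w(S)=\sum_{i\in S}w_i$.
A nonzero vector $(q;\Vec{w})$ with $\Vec{w}\geq\Vec{0}$ is a {\em rough voting representation} of $G$ if it has the property
\begin{equation}\label{rough}
\mbox{(rough weightedness):}\quad
w(S)\geq q\;\;(\forall S\in{\cal W}),\qquad
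w(S)\leq q\;\;(\forall S\in{\cal L}).
\end{equation}
A game with such a representation is {\em roughly weighted}.
It is {\em weighted} if the inequalities for the losing coalitions can all be made strict.
Thus, a roughly weighted game is a weighted vote combined with a tie-breaking rule.
These games go back to the pseudothreshold functions of~\cite{baugh} and~\cite{muroga}; see also~\cite{taylor}.

A {\em trading transform} of length $j$ is a sequence $(X_1,\ldots,X_j;Y_1,\ldots,Y_j)$ of coalitions in which every player occurs equally often on the two sides.
It is a {\em potent certificate} (of non-weightedness) if all $X_i$ are winning, all $Y_i$ are losing, some $X_i$ is $N$, and some $Y_i$ is empty.
\cite{gvozdeva} proved that a game has a potent certificate exactly when it is not roughly weighted.
Let $\alpha_n$ be the largest determinant of a 0--1 matrix of order $n$.
\cite{kawana} showed that every game has either a potent certificate of length at most $2\alpha_{n+1}$ or an integer rough voting representation with quota at most $\alpha_n$.
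They also bounded the length of the trading transforms needed to refute weightedness by $\alpha_{n+1}$.
\cite{han} showed that this last bound is tight up to a factor $\exp(n^{1/2+o(1)})$, and reports a result of He according to which potent certificates can require length $n^{(1/2-o(1))n}$.

These results concern worst-case sizes.
They do not give an efficient way to decide which alternative holds for a given game, because the underlying linear systems have a row for every coalition.
For weightedness, \cite{peled} gave a polynomial-time algorithm.
It checks that the players are totally ordered by desirability, lists the maximal losing coalitions, and solves a linear program.
The first two steps are unavailable for rough weightedness.
Indeed, any game becomes roughly weighted when a veto player is added.
Hence, desirability need not be a total order, and there may be exponentially many maximal losing coalitions.
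The case in which all minimal winning coalitions have two players corresponds to the pseudothreshold graphs of~\cite{chvatal}, which can be recognized in polynomial time.
To our knowledge, the complexity of the general case has not been determined.

In Section~\ref{recognition}, we show that rough weightedness can be decided in polynomial time.
The algorithm solves one explicit linear inequality system of polynomial size.
It can also compute an inequality description of all rough voting representations.
In Section~\ref{certificates}, we round a dual solution and obtain, for a game that is not roughly weighted, a potent certificate whose length is within a factor $5n(n+1)$ of the minimum.

\cite{three} introduced a hierarchy of games in which the tie-breaking rule applies to a whole interval of weights.
The level of $G$ is given by its {\em critical threshold value}
\begin{equation}\label{mu}
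\mu(G)=\min\Bigl\{\max_{S\in{\cal L}}w(S)\;\Big|\;
\Vec{w}\geq\Vec{0},\;\; w(S)\geq 1\;(\forall S\in{\cal W})\Bigr\},
\end{equation}
which is studied further in~\cite{freixas} and~\cite{hof}.
A game is weighted if and only if $\mu(G)<1$.
It has a rough voting representation with a positive quota if and only if $\mu(G)\leq1$.
For games whose minimal winning coalitions have two players, \cite{hof} showed that computing $\mu(G)$ is NP-hard, whereas $\mu(G)<a$ can be tested in polynomial time for every fixed $a$.

In Section~\ref{critical}, we settle the case of a fixed rational $a$ for general games.
Deciding whether $\mu(G)\leq a$ takes polynomial time if $a\leq1$ and is coNP-complete if $a>1$.
When $\mu(G)>1$, we approximate $\mu(G)-1$ within a factor $5n$.
Unless ${\rm P}={\rm NP}$, no factor $n^{1-\varepsilon}$ with fixed $\varepsilon>0$ is attainable in polynomial time, either for this quantity or for the length of a shortest potent certificate.

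For a weighted game without null players, \cite{kawana} showed that a solution of the natural linear relaxation can be multiplied by a number less than $0.586n+0.415$ and rounded to an integer-weight representation.
Thus, minimum integer weights can be approximated within a factor $O(n)$.
Their method uses the gap between the weights of winning and losing coalitions, and a rough voting representation may have no such gap.

In Sections~\ref{polytopes} and~\ref{integerweights}, we determine what an extension of this result to roughly weighted games would require.
We first show that the cone over any nonempty rational polytope is the cone of rough voting representations of a game, up to a linear isomorphism that preserves integer points.
We then prove that an integer rough voting representation with quota within a polynomial factor of the minimum can be found in polynomial time if and only if a shortest lattice vector can be approximated within a polynomial factor in polynomial time.
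Unconditionally, we attain the factor $O(n^2 2^{n/2})$.

We use without further comment that linear programs can be solved, and vertices, relative interior points and Hermite normal forms can be computed, in polynomial time~\cite{schrijver}.

\section{Recognition of Roughly Weighted Simple Games}\label{recognition}

In this section, we construct a small family of losing coalitions that can take the place of ${\cal L}$ in~(\ref{rough}).
We allow an error $\delta\geq0$ throughout.
Recognition needs only the case $\delta=0$; the general case is used in the next two sections.

Suppose that the players are numbered $1,\ldots,n$.
We write $[i..j]=\{i,i+1,\ldots,j\}$, which is empty if $i>j$.
A {\em test coalition} for this numbering is a losing coalition of one of the forms
\begin{align}
&[1..b] && (0\leq b\leq n), \label{testA}\\
&\bigl((T\cup\{i\})\cap[1..j-1]\bigr)\cup[j+1..b]
 && (T\in\minW,\; i\in N,\; 1\leq j\leq b\leq n). \label{testB}
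\end{align}
Without the extra player $i$ and with $b=n$, form~(\ref{testB}) is the one taken by the maximal losing coalitions of a game whose players are ordered by desirability~\cite{peled,crama}.
The next lemma shows that one extra player accounts for an arbitrary tie-breaking rule.

\begin{lemma}\label{key}
Let $\delta\geq0$, $q\in\Real$ and $\Vec{w}\geq\Vec{0}$.
Assume that $w_i\geq w_j-2\delta$ whenever $i<j$, that $w(T)\geq q$ for all $T\in\minW$, and that $w(K)\leq q+\delta$ for all test coalitions $K$.
Then $w(S)\leq q+5n\delta$ for all $S\in{\cal L}$.
\end{lemma}

\noindent
Proof.
Let $h\geq0$ be the largest index such that $w_1,\ldots,w_h$ all exceed $3\delta$.
If $h<n$, then $w_{h+1}\leq3\delta$ and all later weights are at most $5\delta$.
Thus $w([h+1..n])\leq(5n-2)\delta$.
It suffices to show that every losing subset of $[1..h]$ has weight at most $q+\delta$.

Call a nonempty set $S\subseteq[1..h]$ {\em critical} if
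\[
w(S)>q+\delta\geq w(S\setminus\{\max S\}).
\]
The empty set is a test coalition, so $q+\delta\geq0$.
Hence, every subset of $[1..h]$ of weight greater than $q+\delta$ has a critical initial segment.
It remains to show that every critical set is winning.

Suppose not, and let $S$ be the losing critical set whose characteristic vector is lexicographically largest.
Put $b=\max S$.
As $S$ is not a test coalition, $S\neq[1..b]$.
Let $j$ be the largest member of $[1..b]\setminus S$, so that
\[
S=(S\cap[1..j-1])\cup[j+1..b].
\]
Let $S'$ be the critical initial segment of $S\cup\{j\}$.
The set $S\cap[1..j-1]$ is contained in $S\setminus\{b\}$ and so has weight at most $q+\delta$.
Therefore $j\in S'$ and $S'\cap[1..j-1]=S\cap[1..j-1]$.
It follows that $S'$ is lexicographically larger than $S$, and thus $S'$ contains some $T\in\minW$.

Put $b'=\max S'$.
As $S'$ is critical and $w(T)\geq q$, we have $w(S'\setminus T)\leq w_{b'}+\delta$.
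On the other hand, any two members of $S'$ have total weight greater than $(w_{b'}-2\delta)+3\delta$.
Consequently, $S'=T\cup\{i\}$ for some player $i$, possibly a member of $T$.
Then $S$ is a test coalition of form~(\ref{testB}), which contradicts $w(S)>q+\delta$.
\QED

To apply the lemma, we must number the players before the weights are known.
For distinct players, write $i\to j$ if there is a set $S\subseteq N\setminus\{i,j\}$ such that $S\cup\{i\}$ is winning and $S\cup\{j\}$ is losing.
In that case, every minimal winning subset of $S\cup\{i\}$ contains $i$.
Thus $i\to j$ holds if and only if there is a losing coalition of the form
\begin{equation}\label{swap}
(T\setminus\{i\})\cup\{j\}\qquad(T\in\minW,\; i\in T,\; j\notin T).
\end{equation}
Players $i$ and $j$ are {\em symmetric} if exchanging them preserves ${\cal W}$.
This is an equivalence relation, and for $i\neq j$ it means that neither $i\to j$ nor $j\to i$.
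Write $i\rhd j$ if $i\to j$ or if $i$ and $j$ are symmetric.
The relation $\rhd$ is reflexive and total, but it need not be transitive.

We number the players in nonincreasing order of $d(i)=|\{k\mid i\rhd k\}|$.
The argument of~\cite{landau} for tournaments gives
\begin{equation}\label{king}
\mbox{if } i<j,\mbox{ then } i\rhd k\rhd j \mbox{ for some } k\in N.
\end{equation}
Indeed, otherwise every $k$ with $i\rhd k$ satisfies $k\neq j$ and $j\rhd k$.
Since also $j\rhd j$, this gives $d(j)>d(i)$, a contradiction.

Let ${\cal K}_0$ consist of the test coalitions for this numbering and the losing coalitions of form~(\ref{swap}).
Fix a cyclic order on each class $C$ of symmetric players.
For $\xi\in[0,1)$, let $\pi_\xi$ be the permutation that rotates each class $C$ by $\lfloor\xi|C|\rfloor$ places.
Each $\pi_\xi$ preserves ${\cal W}$, and there are at most $1+\sum_C(|C|-1)\leq n$ distinct permutations of this kind.
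We put
\[
{\cal K}=\{\pi_\xi(K)\mid K\in{\cal K}_0,\;\xi\in[0,1)\}.
\]
This family consists of $O(n^4m)$ losing coalitions and can be listed in polynomial time.
Consider the linear inequality system
\[
\mbox{P1}(\delta):\quad
w(T)\geq q\;\;(\forall T\in\minW),\qquad
w(K)\leq q+\delta\;\;(\forall K\in{\cal K}),\qquad
\Vec{w}\geq\Vec{0}.
\]
We denote by $\overline{\Vec{w}}$ the vector obtained by averaging $\Vec{w}$ over each class of symmetric players.
Clearly, $\overline{w}(N)=w(N)$.

\begin{theorem}\label{subsystem}
If $\delta\geq0$ and $(q;\Vec{w})$ is a solution of {\rm P1}$(\delta)$, then
\[
\overline{w}(S)\geq q\;\;(\forall S\in{\cal W})
\quad\mbox{and}\quad
\overline{w}(S)\leq q+5n\delta\;\;(\forall S\in{\cal L}).
\]
\end{theorem}

\noindent
Proof.
If $\xi$ is uniform on $[0,1)$, then $\pi_\xi(i)$ is uniform on the class of $i$.
Hence $\overline{w}(S)$ is the expectation of $w(\pi_\xi(S))$.
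It follows that $\overline{w}(S)\geq q$ for $S\in{\cal W}$ and $\overline{w}(K)\leq q+\delta$ for $K\in{\cal K}_0$.

If $i\to j$, we compare $T$ with the coalition~(\ref{swap}) and obtain $\overline{w}_i\geq\overline{w}_j-\delta$.
If $i$ and $j$ are symmetric, then $\overline{w}_i=\overline{w}_j$.
By~(\ref{king}), we have $\overline{w}_i\geq\overline{w}_j-2\delta$ whenever $i<j$.
Lemma~\ref{key} now applies to $\overline{\Vec{w}}$.
\QED

A player $i$ is a {\em passer} if $\{i\}$ is winning.
In that case, the $i$-th unit vector with quota $0$ is a rough voting representation.
If there is no passer, then every rough voting representation satisfies
\begin{equation}\label{nopasser}
0<\max_{i\in N}w_i\leq q\leq w(N).
\end{equation}

\begin{theorem}\label{main}
Given the minimal winning coalitions of a simple game $G$, one can decide in polynomial time whether $G$ is roughly weighted.
If it is, one can also compute in polynomial time
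\begin{description}
\item[(a)] a set $Z\subseteq N$ outside which every rough voting representation has zero weights, and a family of at most $n^2m+1$ losing coalitions that includes all maximal losing subsets of $Z$;
\item[(b)] an integer rough voting representation whose components are at most $\alpha_n$.
\end{description}
\end{theorem}

\noindent
Proof.
A rough voting representation solves P1$(0)$, and it has $\Vec{w}\neq\Vec{0}$ because $0\leq q\leq w(N)$.
Conversely, if $(q;\Vec{w})$ solves P1$(0)$ and $w(N)>0$, then $(q;\overline{\Vec{w}})$ is a rough voting representation by Theorem~\ref{subsystem}.
Thus, $G$ is roughly weighted if and only if P1$(0)$ has a solution with $w(N)=1$.

(a) For each player $i$, find a solution of P1$(0)$ with $w_i=1$ if there is one.
Add these solutions and average the sum over the classes.
The result is a rough voting representation $(q^\circ;\Vec{w}^\circ)$, and the support $Z$ of $\Vec{w}^\circ$ contains the support of every other rough weight vector.
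Renumber the players in nonincreasing order of $w^\circ_i$, so that $Z=[1..h]$ for some $h$.
We output the test coalitions with $b=h$ for this numbering.

Let $S$ be maximal among the losing subsets of $Z$.
If $S=Z$, then it has form~(\ref{testA}).
Otherwise, let $j=\max(Z\setminus S)$.
The set $S\cup\{j\}$ contains some $T\in\minW$, and $w^\circ((S\cup\{j\})\setminus T)\leq w^\circ_j$.
Every player before $j$ has weight at least $w^\circ_j>0$.
Hence, at most one member of $S\cap[1..j-1]$ lies outside $T$, and $S$ has form~(\ref{testB}) with $b=h$.

(b) We may assume that there is no passer.
By~(a) and~(\ref{nopasser}), the weight vectors of the representations with quota $1$ form a nonempty polytope in $[0,1]^N$, for which we have an explicit description.
We compute a vertex and argue as in~\cite{kawana}.
The vertex solves a system of $n$ equations with a nonsingular 0--1 matrix $B$ and a 0--1 right-hand side.
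Multiplying the vertex and the quota by $|\det(B)|\leq\alpha_n$ gives the desired integer vector.
\QED

\section{Short Potent Certificates}\label{certificates}

This section treats games that are not roughly weighted.
We denote by $g(G)$ the length of a shortest potent certificate of such a game.
Since certificates can be very long, we write them in {\em compressed form}, that is, as lists of coalitions with multiplicities in binary.

We need two observations.
First, let $\Vec{w}\geq\Vec{0}$ give weight at least $q$ to every winning coalition and at most $q+\Delta$ to every losing coalition.
The two sides of a shortest potent certificate have the same total weight, so
\begin{equation}\label{potentLB}
w(N)\leq(g(G)-1)\Delta.
\end{equation}

Second, suppose that we have $j$ losing coalitions and at least $j$ winning coalitions, and that every player occurs more often in the losing ones than in the winning ones.
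Discard winning coalitions until $j$ remain.
Then delete each player from losing coalitions until its surplus is exactly one, and append $N$ and $\emptyset$ to the two sides.
The result is a potent certificate of length $j+1$.
We call this procedure {\em trimming}; a similar step appears in~\cite{gvozdeva}.
It takes polynomial time in compressed form, because the deletions of one player need to split at most one group of identical coalitions.

\begin{theorem}\label{potent}
Given the minimal winning coalitions of a simple game $G$ that is not roughly weighted, one can compute in polynomial time a potent certificate, in compressed form, of length at most $5n(n+1)\,g(G)$.
\end{theorem}

\noindent
Proof.
Consider the problem of maximizing $w(N)$ subject to P1$(1)$.
It is feasible, and by Theorem~\ref{subsystem} and~(\ref{potentLB}) its optimal value is at most $5n(g(G)-1)$.
Its dual is
\[
\begin{array}{lll}
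\mbox{D1:}&\mbox{minimize}&\sum_{K\in{\cal K}}y_K\\[2pt]
&\mbox{subject to}&\sum_{K\ni i}y_K-\sum_{T\ni i}x_T\geq1\quad(\forall i\in N),\\[2pt]
&&\sum_{T\in\minW}x_T=\sum_{K\in{\cal K}}y_K,\quad
\Vec{x}\geq\Vec{0},\quad\Vec{y}\geq\Vec{0}.
\end{array}
\]
A basic optimal solution $(\Vec{x},\Vec{y})$ has at most $n+1$ nonzero components.
Take $\lceil(n+1)x_T\rceil$ copies of each $T$ and $\lfloor(n+1)y_K\rfloor$ copies of each $K$.
There are at least as many winning coalitions as losing ones.
The rounding errors add up to less than $n+1$, so every player occurs more often on the losing side.
Trimming gives a potent certificate of length at most $5n(n+1)(g(G)-1)+1$.
\QED

\section{Critical Threshold Values}\label{critical}

In this section, we show that recognition becomes hard as soon as ties are allowed on an interval of positive length.

Let $H=(V,E)$ be a hypergraph with at least one edge, all of whose edges are nonempty.
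A subset of $V$ is {\em independent} if it contains no edge.
We put
\[
\theta(H)=\min\Bigl\{\max_{I\ {\rm independent}}z(I)\;\Big|\;
\Vec{z}\in\Real^V,\;\Vec{z}\geq\Vec{0},\;z(V)=1\Bigr\}.
\]
For integers $r\geq1$ and $h\geq0$, we define a game $G(H,r,h)$.
Its players are the vertices in $V$, a player $o$, a set $R$ of $r$ further players, and $h$ further disjoint pairs of players.
A coalition is winning if it contains one of the $h$ pairs or one of the sets
\[
V,\qquad \{o\}\cup e\;\;(e\in E),\qquad \{o,i\}\;\;(i\in R).
\]

\begin{lemma}\label{gadget}
The critical threshold value $\mu$ of $G(H,r,h)$ satisfies
\[
\mu\leq1+h/2+\theta(H)\leq\mu+\mu/r.
\]
\end{lemma}

\noindent
Proof.
Give weight $1$ to $o$, weight $0$ to the players in $R$, weight $1/2$ to the players in the pairs, and an optimal vector $\Vec{z}$ to $V$.
Every winning coalition has weight at least $1$.
A losing coalition has at most one player from each pair, and if it contains $o$, then it meets $V$ in an independent set.
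This proves the first inequality.

Now let $\Vec{w}$ be optimal in~(\ref{mu}).
As $R$ is losing, some $i\in R$ has $w_i\leq\mu/r$, and thus $w_o\geq1-\mu/r$.
As $w(V)\geq1$, some independent set $I$ has $w(I)\geq\theta(H)$.
Note that $I\neq V$.
The coalition formed by $o$, the set $I$ and a heavier player from each pair is losing.
Its weight is at least $1-\mu/r+\theta(H)+h/2$, which proves the second inequality.
\QED

\begin{theorem}\label{dichotomy}
Fix a rational number $a$.
For simple games given by their minimal winning coalitions, the problem of deciding whether $\mu(G)\leq a$ is solvable in polynomial time if $a\leq1$, and is coNP-complete if $a>1$.
The same holds for the condition $\mu(G)<a$.
\end{theorem}

\noindent
Proof.
Let $\mu_{\cal K}\leq\mu(G)$ be the value of~(\ref{mu}) with ${\cal L}$ replaced by ${\cal K}$.
By Theorem~\ref{subsystem} with $\delta=0$, we have $\mu(G)\leq1$ if and only if $\mu_{\cal K}\leq1$.
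In that case, an optimal vector in~(\ref{mu}) gives a rough voting representation with quota $1$.
Theorem~\ref{main}~(a) then reduces~(\ref{mu}) to a linear program of polynomial size, from which we obtain $\mu(G)$ exactly.
This settles the case $a\leq1$.

Problem~(\ref{mu}) is a linear program in $n+1$ variables.
Hence, some family of at most $n+1$ losing coalitions already gives the value $\mu(G)$.
Such a family certifies $\mu(G)>a$ or $\mu(G)\geq a$, so both problems are in coNP.

Let $a>1$.
We write $a=1+h/2+\tau$ with an integer $h\geq0$ and $0<\tau\leq1/2$, and we write $\tau=j/k$ with integers $j\geq1$ and $k\geq3$.
As $\binom{k}{j}\geq3$, it is NP-complete to decide whether a graph $F$ can be colored with $\binom{k}{j}$ colors~\cite{garey}.
We take the $j$-element subsets of $[1..k]$ as the colors.

Let $F$ have $p$ vertices.
We define a hypergraph $H_0$ on $V(F)\times[1..k]$.
Its edges are the sets $\{v\}\times J$ with $|J|=j+1$, and the sets $\{u,v\}\times J$ with $|J|=j$ and $u,v$ adjacent in $F$.
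An independent set of $H_0$ has at most $jp$ members, and those with exactly $jp$ members correspond to the proper colorings of $F$.

The hypergraph $H$ has as its vertex set $V$ the union of $D=kp+1$ disjoint copies of the vertex set of $H_0$.
Its edges are the unions of two edges taken from two different copies of $H_0$.
Thus, a set is independent in $H$ if and only if it is independent in all copies but at most one.
Let $G=G(H,r,h)$ with $r=\lfloor2aD\rfloor+1$.
Its minimal winning coalitions can be listed in polynomial time.

If $F$ is not colorable, then an independent set of $H$ has at most
\[
kp+(D-1)(jp-1)=(D-1)jp<\tau|V|
\]
members.
The uniform vector $\Vec{z}$ shows that $\theta(H)<\tau$, and Lemma~\ref{gadget} gives $\mu(G)<a$.

If $F$ is colorable, we apply a uniformly random permutation of $[1..k]$ to a proper coloring and use the resulting independent set in every copy.
We then add all vertices of one uniformly random copy.
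This set is independent in $H$ and contains each vertex with probability $\tau+(1-\tau)/D$.
Hence $\theta(H)\geq\tau+1/(2D)$, and Lemma~\ref{gadget} gives
\[
\mu(G)\geq\frac{a+1/(2D)}{1+1/r}>a .
\]
Therefore, both problems are coNP-hard.
\QED

The same games show that the exponent of $n$ in Theorem~\ref{subsystem} cannot be lowered by any polynomial-time construction, unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{approxmu}
For simple games with $\mu(G)>1$ given by their minimal winning coalitions, $\mu(G)-1$ can be approximated within a factor $5n$ in polynomial time.
For every fixed $\varepsilon>0$, it is NP-hard to approximate $\mu(G)-1$, and also $g(G)$, within a factor $n^{1-\varepsilon}$ on games that are not roughly weighted.
\end{theorem}

\noindent
Proof.
If $\mu(G)>1$, then $\mu_{\cal K}>1$.
Theorem~\ref{subsystem} with $q=1$ and $\delta=\mu_{\cal K}-1$ gives
$\mu_{\cal K}-1\leq\mu(G)-1\leq5n(\mu_{\cal K}-1)$.

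Let $H=(V,E)$ be a graph with at least one edge, with chromatic number $\chi$ and fractional chromatic number $\chi^*$.
Linear programming duality gives $\theta(H)=1/\chi^*\geq1/|V|$.
The game $G=G(H,4|V|,0)$ has $5|V|+1$ players.
By Lemma~\ref{gadget}, we have $\mu(G)\leq2$ and
\[
\frac{1}{2\chi^*}\leq\mu(G)-1\leq\frac{1}{\chi^*}.
\]

Next, fix a coloring with $\chi$ colors.
As losing coalitions, take two copies of $R$ and four copies of $\{o\}\cup I$ for each color class $I$.
As winning coalitions, take three copies of $V$ and $4\chi-1$ distinct sets $\{o,i\}$ with $i\in R$.
Each side has $4\chi+2$ coalitions, and every player occurs more often on the losing side.
By trimming, $G$ has a potent certificate and $g(G)\leq4\chi+3$.
Inequality~(\ref{potentLB}), applied to an optimal vector of~(\ref{mu}), gives $g(G)\geq\chi^*$.

We have $\chi^*\leq\chi\leq(1+\ln|V|)\chi^*$ by~\cite{lovasz}.
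Thus, an approximation of $\mu(G)-1$ or of $g(G)$ within $n^{1-\varepsilon}$ gives an approximation of $\chi$ within $O(|V|^{1-\varepsilon}\log|V|)$.
This is NP-hard, because \cite{zuckerman} proved that approximating $\chi$ within $|V|^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$.
\QED

\section{Cones of Rough Voting Representations}\label{polytopes}

The rough voting representations of a game, together with the zero vector, form a polyhedral cone.
In this section, we show that this cone and its integer points can be prescribed.
The statement is modelled on the universality theorem of~\cite{deloera} for three-way transportation polytopes.
Their proof also begins by removing large coefficients through binary expansion.

\begin{theorem}\label{universal}
Let $P\subseteq\Real^d$ be a nonempty polytope given by linear inequalities with integer coefficients.
In time polynomial in the size of this description, one can construct a simple game $G$, a positive integer $Q$, and an injective linear map $\Phi$ with the following properties.
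\begin{description}
\item[(a)] $G$ has no passer, and every coalition of six players is winning.
Both the minimal winning and the maximal losing coalitions are listed.
\item[(b)] $\Phi$ maps $\{(t,\Vec{x})\mid t>0,\;\Vec{x}\in tP\}$ onto the set of rough voting representations of $G$, and $\Phi(t,\Vec{x})$ has quota $Qt$.
\item[(c)] For $(t,\Vec{x})$ in this set, $\Phi(t,\Vec{x})$ is an integer vector if and only if $(t,\Vec{x})$ is an integer vector.
\end{description}
\end{theorem}

\noindent
Proof.
We proceed in four steps.

\smallskip\noindent
{\em Step 1: equations with three terms.}
After an integer translation and the introduction of slack variables, we may assume that $P=\{\Vec{x}\geq\Vec{0}\mid A\Vec{x}=\Vec{b}\}$ with integer $A$ and $\Vec{b}$.
Let
\[
C=\{(t,\Vec{x})\mid t\geq0,\;\Vec{x}\geq\Vec{0},\;A\Vec{x}=t\Vec{b}\}.
\]
As $P$ is nonempty and bounded, $C$ consists of the zero vector and the pairs in~(b).

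We write each equation of $C$ as an equality between two linear forms with non-negative integer coefficients.
Using binary expansions, we compute these forms from $u_0=0$, $t$ and the $x_i$ by polynomially many additions, and we introduce a variable for each sum.
Choose a polynomially bounded integer $p\geq1$ such that all these variables, including the $x_i$, are at most $2^pt$ on $C$.
We also introduce variables for $2t,4t,\ldots,2^pt$ by repeated addition.

Finally, we take one more variable $s$.
For every earlier variable $u$, we add a variable $\widetilde{u}$ and the equation $u+\widetilde{u}+u_0=s$.
An addition $u+u'=u''$ can then be written as $u+u'+\widetilde{u}''=s$.
An equality of two variables is an addition with $u'=u_0$.
For the variable $u$ that holds $2^pt$, we impose $u+u_0+u_0=s$.
After renaming the variables other than $s$ as $u_0,\ldots,u_\ell$, we have a system
\[
\mbox{P2:}\quad
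u_0=0,\qquad u_i\geq0\;\;(0\leq i\leq\ell),\qquad
\sum_{i\in e}u_i=s\;\;(\forall e\in{\cal E}).
\]
Here each $e\in{\cal E}$ is a multiset of three indices, not all equal, and each index occurs in some $e$.
In particular, $0\leq u_i\leq s$.
The solutions of P2 correspond bijectively to the points of $C$.
Both directions of this correspondence are given by integer linear forms, and $s=2^pt$.

\smallskip\noindent
{\em Step 2: types and their weights.}
Let $D$ be the smallest power of $2$ with $D\geq10^4\cdot4^{\ell+1}$.
We define
\[
\omega_i=\frac{2\lceil0.138D\rceil+4^{i+1}}{D}\;\;(0\leq i\leq\ell),
\qquad
y_e=1-\sum_{i\in e}\omega_i-\frac1D\;\;(e\in{\cal E}).
\]
Then $D\omega_i$ is even, $Dy_e$ is odd, and
\begin{equation}\label{ranges}
0.276\leq\omega_i<\omega_i+1/D\leq0.277,\qquad 0.169\leq y_e\leq0.172 .
\end{equation}

We build a list of {\em constants}, each of which is an integer multiple of $1/D$.
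Each constant is determined from the earlier ones by an identity stating that two or three terms add up to $1$.
A number that is already listed is not added again.
We begin with $\frac12,\frac14,\frac38,\frac5{16},\frac{11}{32}$, using
\[
\textstyle
2\cdot\frac12=2\cdot\frac14+\frac12=2\cdot\frac38+\frac14
=2\cdot\frac5{16}+\frac38=2\cdot\frac{11}{32}+\frac5{16}=1 .
\]
Let $J$ be the interval $[\frac5{16},\frac{11}{32}]$.
If $z,z'\in J$ are listed, we can add $z''=1-z-z'\in[\frac5{16},\frac38]$.
We can then add the midpoint $c=(z+z')/2$, using $2c+z''=1$.
By bisection, any multiple of $1/D$ in $J$ is reached after at most $\log_2D$ such rounds, and only multiples of $1/D$ occur on the way.

In this manner we list the numbers $\frac12-y_e$ and $(\frac38+\omega_i)/2$, which are multiples of $1/D$ in $J$.
We then add $y_e$ and $\frac58-\omega_i$, using
\[
\textstyle
y_e+(\frac12-y_e)+\frac12=1,\qquad
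(\frac58-\omega_i)+2\cdot(\frac38+\omega_i)/2=1 .
\]
Every constant other than the $y_e$ lies in $\{\frac14,\frac12\}\cup[\frac5{16},\frac38]$.
No identity uses one constant three times, since $\frac13$ is not a constant.

We introduce a {\em constant type} for each constant $z$ and a {\em variable type} for each index $i$.
Their weights are unknowns $c_z$ and $v_i$, respectively.
Consider the following system in these unknowns and $q$:
\[
\begin{array}{lll}
\mbox{P3:}
&\sum_{z\in f}c_z=q&\mbox{for each identity }\sum_{z\in f}z=1\mbox{ used above},\\[3pt]
&v_i+c_{3/8}+c_{5/8-\omega_i}\geq q&(0\leq i\leq\ell),\mbox{ with equality for }i=0,\\[3pt]
&\sum_{i\in e}v_i+c_{y_e}=q&(\forall e\in{\cal E}).
\end{array}
\]
The first line is equivalent to $c_z=zq$ for all $z$.
Hence, the substitution
\begin{equation}\label{subst}
q=Ds,\qquad c_z=zq,\qquad v_i=\omega_iq+u_i
\end{equation}
is a bijection from the solutions of P2 to those of P3.
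It maps integer vectors to integer vectors.
Conversely, in an integer solution of P3, both $q$ and $y_eq$ are integers.
As $Dy_e$ is odd and $D$ is a power of $2$, it follows that $D$ divides $q$.
Thus $s$ and all $u_i$ are integers.

\smallskip\noindent
{\em Step 3: no multiset of types crosses the quota.}
We claim that, for every multiset of types, the total weight is either at least $q$ in all solutions of P3, or at most $q$ in all of them.
A nonzero solution has $q>0$, so we normalize it to $q=1$.
Then $\omega_i\leq v_i\leq\omega_i+1/D$.
Let $k$ be the number of variable types in the multiset and let $\kappa$ be the sum of its constants, both counted with multiplicity.

If $k\leq1$, the total weight stays between two consecutive multiples of $1/D$, and the claim follows.

If $k=2$, the variable types contribute between $0.552$ and $0.554$.
A sum of constants is either at most $0.172+\frac14=0.422$ or at least $0.169+\frac5{16}>0.48$.
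The total weight is always less than $1$ in the first case and always greater than $1$ in the second.

If $k=3$, the variable types contribute between $0.828$ and $0.831$.
The claim is clear when $\kappa=0$ or $\kappa\geq\frac14$.
Otherwise, the multiset consists of a single constant $y_e$ and a multiset $e'$ of three indices.
Its total weight minus $1$ equals
\[
\frac1D\Bigl(\sum_{i\in e'}4^{i+1}-\sum_{i\in e}4^{i+1}\Bigr)
+\frac1D\Bigl(\sum_{i\in e'}\frac{u_i}{s}-1\Bigr).
\]
This is zero if $e'=e$.
If $e'\neq e$, the first bracket is a nonzero multiple of $4$, by the uniqueness of expansions in base $4$.
The second bracket lies in $[-1,2]$, so the sign does not depend on the solution.

If $k\geq4$, the total weight always exceeds $1$.
This proves the claim.

\smallskip\noindent
{\em Step 4: the game.}
The game has four players of each type, two of whom are {\em marked}.
Take a relative interior point $\Vec{x}^*$ of $P$.
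Let $(q^*;\Vec{w}^*)$ be the quota and the player weights given by the solution of P3 that corresponds to $(1,\Vec{x}^*)$.
A coalition $S$ is winning if $w^*(S)>q^*$, or if $w^*(S)=q^*$ and $S$ has an even number of marked players.
All weights lie between $0.169q^*$ and $q^*/2$.
Hence, this rule defines a simple game without passers in which any six players win.
We obtain the two lists in~(a) by inspecting the coalitions of at most six players.

A linear function that does not change sign on a convex set and vanishes at a relative interior point vanishes on the whole set.
By Step~3, a coalition with $w^*(S)=q^*$ therefore has weight $q$ in every solution of P3.
Every other coalition stays weakly on the same side of the quota.
Thus, every nonzero solution of P3 gives a rough voting representation.

Conversely, let $(q;\Vec{w})$ be a rough voting representation.
Consider a constraint of P3 that holds with equality at $(q^*;\Vec{w}^*)$.
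It has $\nu\geq2$ terms, and no type occurs in it more than twice.
For each term, choose a marked and an unmarked player of the corresponding type, so that the $\nu$ pairs are disjoint.
Among the $2^\nu$ coalitions with one player from each pair, half are winning and half are losing.
Each chosen player occurs $2^{\nu-2}$ times in each half.
The two halves thus form a trading transform, and~(\ref{rough}) forces all these coalitions to have weight exactly $q$.
In particular, the two players of each pair have the same weight.

Every type occurs in an equation of P3, and any marked and any unmarked player of that type can be chosen as a pair.
Therefore, $\Vec{w}$ is constant on each type.
It satisfies all constraints of P3 that hold with equality at $(q^*;\Vec{w}^*)$.
Each remaining constraint corresponds to a winning coalition and so holds as well.
Hence $(q;\Vec{w})$ comes from a nonzero solution of P3.

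Composing the correspondences of Steps~1 and~2 gives $\Phi$, with $Q=2^pD$.
\QED

\section{Integer Weights of Roughly Weighted Simple Games}\label{integerweights}

In this section, $G$ is a roughly weighted game given by its minimal winning coalitions.
We assume that it has no passer, since otherwise a unit vector with quota $0$ is a smallest integer representation.
Let $q^*(G)$ be the smallest quota of an integer rough voting representation.
An algorithm for the {\em minimum quota problem} has ratio $\rho(n)$ if it returns an integer rough voting representation with quota at most $\rho(n)q^*(G)$.

In the {\em shortest vector problem} (SVP), we are given a basis of a lattice in $\Rat^d$, of any positive rank.
An algorithm has ratio $\gamma(d)$ if it returns a nonzero lattice vector that is at most $\gamma(d)$ times as long as a shortest one.
Lengths $\|\cdot\|$ are Euclidean unless we state otherwise.
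All ratios are assumed to be nondecreasing functions.

We first give an algorithm.
Like the rounding method of~\cite{kawana}, it multiplies a fractional solution by a large number and rounds the result.
Here the rounding is done in a lattice, by the nearest plane method of~\cite{babai}.
When the lattice is too coarse, we pass to a subspace, following the approach of~\cite{lenstra} to integer programming.

\begin{theorem}\label{upper}
Suppose that SVP has a polynomial-time algorithm with ratio $\gamma(d)$, where $\gamma(d)\leq2^d$ is an integer computable in time polynomial in $d$.
Then the minimum quota problem has a polynomial-time algorithm with ratio $6(n+1)^2\gamma(n+1)$.
\end{theorem}

\noindent
Proof.
Put $\gamma=\gamma(n+1)$.
Let $P\subseteq[0,1]^{n+1}$ be the polytope of rough voting representations $(1;\Vec{w})$.
Theorem~\ref{main} gives an explicit description of $P$ and shows that $1\leq q^*(G)\leq\alpha_n$.

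We run the following procedure for $t=1,2,4,\ldots$ until it succeeds.
It maintains a linear subspace $U$ that contains all integer rough voting representations with quota at most $t$.
Initially $U=\Real^{n+1}$.
If $P\cap U$ is empty, the procedure fails.

Otherwise, let $k$ be the dimension of the linear span of $P\cap U$.
We compute linearly independent vertices $\Vec{p}_1,\ldots,\Vec{p}_k$ of $P\cap U$ such that every point of $P\cap U$ has the form $\sum_i\lambda_i\Vec{p}_i$ with $|\lambda_i|\leq2$ for all $i$.
To do so, we start with any $k$ independent vertices and maximize each $\pm\lambda_i$ by linear programming.
Whenever we find a vertex with $|\lambda_i|>2$, it replaces $\Vec{p}_i$.
Each replacement more than doubles the volume of the parallelepiped spanned by the $\Vec{p}_i$.
Thus, the number of replacements is polynomial in the size of the description of $P\cap U$.

Consider the lattice
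\[
\Lambda=\Bigl\{\Vec{\lambda}\in\Real^k\;\Big|\;\sum_i\lambda_i\Vec{p}_i\in\Int^{n+1}\Bigr\},
\]
which has rank $k$.
An integer rough voting representation with quota at most $t$ corresponds to a vector of $\Lambda$ of length at most $R=2\sqrt{k}\,t$.

We try to construct independent vectors $\Vec{b}_1,\ldots,\Vec{b}_k\in\Lambda$.
Given $\Vec{b}_1,\ldots,\Vec{b}_{j-1}$, we project $\Lambda$ onto their orthogonal complement and apply the SVP algorithm to the projected lattice.
Let $\Vec{b}^*_j$ be its output.
If $\|\Vec{b}^*_j\|\leq\gamma R$, we lift it to a vector $\Vec{b}_j\in\Lambda$.
By subtracting integer multiples of the earlier vectors, we ensure that $\Vec{b}_j=\Vec{b}^*_j+\sum_{i<j}c_i\Vec{b}^*_i$ with $|c_i|\leq1/2$.
Thus $\|\Vec{b}_j\|\leq\sqrt{k}\gamma R$.

If $\|\Vec{b}^*_j\|>\gamma R$, then every nonzero vector of the projected lattice is longer than $R$.
Hence, all vectors of $\Lambda$ of length at most $R$ lie in the span of $\Vec{b}_1,\ldots,\Vec{b}_{j-1}$.
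We replace $U$ by the image of this span under $\Vec{\lambda}\mapsto\sum_i\lambda_i\Vec{p}_i$ and start a new round.
The dimension of $U$ has decreased.
Moreover, the new $U$ is spanned by integer vectors whose entries have absolute value at most $k\gamma R$.
Therefore, the sizes of the numbers do not accumulate from round to round.

Suppose that all $k$ vectors are found.
The nearest plane method gives a vector $\Vec{\lambda}\in\Lambda$ such that
$\Vec{\lambda}-2k\gamma t\Vec{1}=\sum_ic_i\Vec{b}^*_i$ with $|c_i|\leq1/2$,
where $\Vec{1}$ is the all-one vector.
The length of this difference is at most $\sqrt{k}\gamma R/2=k\gamma t$.
Hence $0<\lambda_i\leq3k\gamma t$ for all $i$.
It follows that $\sum_i\lambda_i\Vec{p}_i$ is an integer rough voting representation with quota $\sum_i\lambda_i\leq3(n+1)^2\gamma t$.
The procedure returns this vector and succeeds.

The procedure ends after at most $n+2$ rounds, and it cannot fail when $t\geq q^*(G)$.
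Thus, the first success occurs with $t<2q^*(G)\leq2\alpha_n$.
This gives both the ratio and the polynomial running time.
\QED

The algorithm of~\cite{lll} has ratio $2^{(d-1)/2}$.
Therefore, the minimum quota problem has a polynomial-time algorithm with ratio $O(n^22^{n/2})$.
We now prove a converse of Theorem~\ref{upper}.

\begin{theorem}\label{lower}
There is a constant $c$ with the following property.
Suppose that the minimum quota problem has a polynomial-time algorithm with ratio $\rho(n)$, even if only for games in which any six players win and whose maximal losing coalitions are also given.
Then SVP in the maximum norm, for $d\geq2$, has a polynomial-time algorithm with ratio $3\rho(d^c)$.
\end{theorem}

\noindent
Proof.
First, we make the size of the basis polynomial in $d$.
Compute a basis $\Vec{b}_1,\ldots,\Vec{b}_k$ that is reduced in the sense of~\cite{lll}.
Its Gram--Schmidt vectors satisfy $\|\Vec{b}^*_i\|^2\leq2\|\Vec{b}^*_{i+1}\|^2$, and its Gram--Schmidt coefficients have absolute value at most $1/2$.
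As long as the last Gram--Schmidt vector is longer than $\sqrt{d}\,\|\Vec{b}_1\|$, we delete the last basis vector.
No vector of length at most $\sqrt{d}\,\|\Vec{b}_1\|$ is lost, so the shortest vectors in the maximum norm remain.

The lengths of the remaining vectors $\Vec{b}_i$ and $\Vec{b}^*_i$ are within a factor $2^{O(d)}$ of $\|\Vec{b}_1\|$.
The product of the singular values of the basis matrix is $\prod_i\|\Vec{b}^*_i\|$, so each singular value is within a factor $2^{O(d^2)}$ of $\|\Vec{b}_1\|$.
After multiplication by a rational number, we have a basis matrix $B_0$ whose singular values are at least $d$ and whose entries have absolute value $2^{O(d^2)}$.
Let $B$ be obtained by rounding each entry of $B_0$ to a nearest integer.
For every vector $\Vec{x}$,
\[
\|(B-B_0)\Vec{x}\|_\infty\leq\tfrac12\sqrt{d}\,\|\Vec{x}\|\leq\tfrac12\|B_0\Vec{x}\|_\infty .
\]
Thus $B$ has independent columns, and replacing $B_0$ by $B$ costs at most a factor $3$ in the ratio.

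For $1\leq j\leq d$, consider the polytope
\[
P_j=\{\Vec{x}\mid-\Vec{1}\leq B\Vec{x}\leq\Vec{1},\;(B\Vec{x})_j=1\}.
\]
For each nonempty $P_j$, Theorem~\ref{universal} gives a game $G_j$ and an integer $Q_j$.
The game has at most $d^c$ players for an absolute constant $c$.
Its integer rough voting representations have quotas $Q_jt$ with positive integers $t$.
Those with quota $Q_jt$ correspond to the integer vectors $\Vec{x}$ with $\|B\Vec{x}\|_\infty=(B\Vec{x})_j=t$.

We apply the given algorithm to every $G_j$, convert its outputs into lattice vectors, and keep the shortest of them.
Up to sign, a shortest lattice vector is of the above form for some $j$.
Hence, the vector we keep is at most $\rho(d^c)$ times as long as a shortest one in the lattice generated by $B$.
\QED

The Euclidean norm and the maximum norm differ by at most a factor $\sqrt{d}$.
Moreover, \cite{dinur} proved that SVP in the maximum norm is NP-hard to approximate within $d^{c'/\log\log d}$ for some constant $c'>0$.
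Theorems~\ref{upper} and~\ref{lower} therefore give the following result.

\begin{theorem}\label{equivalence}
The minimum quota problem has a polynomial-time algorithm with ratio $n^{O(1)}$ if and only if SVP has a polynomial-time algorithm with ratio $d^{O(1)}$.
Furthermore, there is a constant $c''>0$ such that, unless ${\rm P}={\rm NP}$, the minimum quota problem has no polynomial-time algorithm with ratio $O(n^{c''/\log\log n})$.
\end{theorem}

By~(\ref{nopasser}), the quota, the largest weight and the sum of the weights are within a factor $n$ of each other.
Thus, the equivalence with SVP also holds for minimizing the largest weight or the sum of the weights.

\section{Conclusion}

We studied rough weightedness for monotone simple games given by their minimal winning coalitions.
We showed that a polynomial number of explicitly described losing coalitions suffices to decide it.
This yields a polynomial-time algorithm that returns an integer rough voting representation or a compressed potent certificate.
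For every fixed rational $a>1$, the condition $\mu(G)\leq a$ is coNP-complete, so the result does not extend to higher levels of the hierarchy unless ${\rm P}={\rm NP}$.

We also showed that small integer weights behave differently for weighted and for roughly weighted games.
In the weighted case, a linear factor is attained by scaling and rounding.
In the roughly weighted case, attaining any polynomial factor in polynomial time is equivalent to doing so for the shortest vector problem.

One gap remains.
The length of a shortest potent certificate can be approximated within $O(n^2)$, and approximating it within $n^{1-\varepsilon}$ is NP-hard.
We do not know the correct exponent.

\end{document}
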